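# A Few Slices Discriminate Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced Wasserstein kernel compares persistence diagrams by averaging one-dimensional transport costs over all directions. We ask what can be learned from a small part of these directions. For general measures this is limited-angle tomography, which is exponentially ill-posed. We show that diagrams behave differently. On diagrams with at most $N$ points, any arc of directions controls the bottleneck distance up to a factor $O(\log^2N)$, and any set of positive measure controls it up to $N^{o(1)}$. For every $\gamma>0$, a single random direction controls it up to $O(N^\gamma)$, with a probability bounded below independently of $N$. No other diagram distance has these properties: once an arc is omitted, the optimal constant for the $p$th diagram distance is $N^{1/p+o(1)}$.

## 1 Introduction

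Persistence diagrams are the standard descriptors of topological data analysis, and the Sliced Wasserstein kernel of Carrière, Cuturi and Oudot [3] is a standard way to learn from them. Each direction $\theta$ of the plane provides a *slice* $w_\theta$, the transport cost between the projections of two diagrams. The distance $\mathrm{SW}$ is the average slice. On diagrams with at most $N$ points, [3] places it between $cN^{-2}d_1$ and $2\sqrt2\,d_1$, where $d_1$ is the first diagram distance.

**Slices as measurements.** The lower bound in [3] is proved arc by arc, and the experiments there succeed with six directions on diagrams with thousands of points. Both facts suggest a question: *which directions are needed, and what does a small part of them see?*

There are two obstructions. Inverting the Radon transform from an arc of directions is severely unstable [4], and a small sample of directions misses the rare ones on which the average may be concentrated. We show that both affect every diagram distance $d_p$ with $p<\infty$, and that both essentially disappear for the bottleneck distance $d_\infty$. The reason is that multiplicities in a diagram are integers.

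**Related work.** A first line of work concerns finite sets. That $N+1$ projections determine $N$ points is classical [10, 8]. Uribe Castañeda and Petrache [11] improve the constants of [3], keeping the order $N^2$, and observe that any set of directions of positive measure gives injectivity. Dym et al. [5] obtain distortion $O(N^2)$ for sorted projections in every dimension, and a lower bound of order $\sqrt N$. For a single random direction, a union bound over pairs of points again loses $N^2$. Niles-Weed and Shkrob [9] obtain a constant linear in $N$, using all directions and assuming that the optimal coupling sends each point to a nearest atom. Kernels with an arbitrary distribution of directions appear in [7].

A second line concerns general probability measures. With all directions, the sharp comparisons are of Hölder type [2, 9, 12]. With restricted directions, accuracy $\delta$ can require projection errors exponentially small in $1/\delta$ [13]. Such estimates cannot detect the displacement of one point among $N$, which is what $d_\infty$ measures.

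**Contributions.** We prove three results on diagrams with at most $N$ points.

- For every $\gamma>0$, a fixed fraction of the directions of *every* arc satisfy $w_\theta\gtrsim N^{-\gamma}d_\infty$ (Theorem 3.4). Hence a number of random directions independent of $N$ suffices to separate a given pair.
- The average slice over *any* arc is $\gtrsim d_\infty/\log^2N$ (Theorem 3.7).
- Omitting any arc forces a loss of $N^{1/p}/\log^2N$ with respect to $d_p$ (Theorem 4.1). The first two results therefore give the optimal exponent for every $p$.

We attach to each point of the plane a holomorphic function of the direction. Its real part counts points of the diagrams, and its imaginary part is small wherever the slices are small. We show that such a function is nearly constant, and turn this into a matching with the Lovász local lemma. The analytic tools are classical. The example in Section 4 is a discrete version of the parallel layers with matching moments used in [2, 9].

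## 2 Background

### 2.1 Persistence diagrams and their slices

A diagram is a finite multiset of points above the diagonal $\Delta\subset\mathbb R^2$. We write $\mathcal D_N$, with $N\ge2$, for the diagrams with at most $N$ points. In a partial matching, a matched pair costs its $\ell^\infty$ distance and an unmatched point costs its $\ell^\infty$ distance to $\Delta$. The distance $d_p$ is the least $\ell^p$ norm of these costs. On $\mathcal D_N$,
$$d_p\le(2N)^{1/p}d_\infty.\tag{1}$$

Directions are angles modulo $\pi$. Let $X,Y$ be planar multisets of equal cardinality. We denote by $w_\theta(X,Y)$ the least total displacement of a bijection between their images under $(x,y)\mapsto x\cos\theta+y\sin\theta$. This is also the $L^1$ distance between the cumulative counting functions of the images. We denote by $B(X,Y)$ the least $r$ for which some bijection $X\to Y$ moves every point by at most $r$ in Euclidean norm.

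Following [3], the slices of two diagrams are those of
$$X=\mathrm{Dg}_1\cup\pi_\Delta(\mathrm{Dg}_2),\qquad Y=\mathrm{Dg}_2\cup\pi_\Delta(\mathrm{Dg}_1),$$
where $\pi_\Delta$ is the orthogonal projection onto $\Delta$. Keeping only the off-diagonal pairs of a bijection gives a partial matching, so
$$d_\infty(\mathrm{Dg}_1,\mathrm{Dg}_2)\le B(X,Y).\tag{2}$$

**Notation.** The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript. Lebesgue measure is written $|\cdot|$. On the unit circle $\mathbb T\subset\mathbb C$ it is normalized to have mass one.

### 2.2 Classical tools

The analytic facts below can be found in [6].

**Hilbert transform.** The operator $\mathcal Hf(v)=\mathrm{p.v.}\int f(s)(v-s)^{-1}ds$ satisfies $\|\mathcal Hf\|_2=\pi\|f\|_2$ and $|\{|\mathcal Hf|>a\}|\le C\|f\|_1/a$.

**Harmonic measure.** For $S\subset\mathbb T$, let $P_S$ be the Poisson integral of $\mathbf 1_S$ in the unit disc.

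- *Two constants.* Let $f$ be holomorphic near the closed disc and $K\ge1$. If $|f|\le a$ on $\mathbb T\setminus S$ and $|f|\le aK$ on $\mathbb T$, then $|f(\zeta)|\le aK^{P_S(\zeta)}$.
- *Harnack.* If $|\zeta'-\zeta|\le(1-|\zeta|)/2$, then $P_S(\zeta')\le3P_S(\zeta)$.
- *Maximal inequality.* For $0<\tau<1$, the set $S^*=S\cup\{\xi\in\mathbb T:\sup_{0\le r<1}P_S(r\xi)>\tau\}$ has measure at most $C|S|/\tau$.

**Local lemma** [1]. Consider finitely many events of probability at most $q$, each mutually independent of all but at most $d$ of the others. If $eq(d+1)\le1$, then with positive probability none of them occurs.

## 3 The Restricted Sliced Wasserstein Kernel

### 3.1 Definition and stability

**Definition 3.1.** For a probability measure $\omega$ on directions, let $\mathrm{SW}_\omega=\int w_\theta\,d\omega(\theta)$ and $k_\omega=\exp(-\mathrm{SW}_\omega/2\sigma^2)$. When $\omega$ is uniform on an arc $\Theta$, we write $\mathrm{SW}_\Theta$.

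The proofs of negative definiteness and stability in [3] treat one direction at a time. Hence $k_\omega$ is a kernel and $\mathrm{SW}_\omega\le2\sqrt2\,d_1$. The distance in the associated Hilbert space is an increasing function of $\mathrm{SW}_\omega$, so it remains to bound $\mathrm{SW}_\omega$ from below.

### 3.2 From slices to matchings

Let $X,Y$ have the same cardinality, at most $n$. List the points of both as $(x_j,y_j)$, with sign $s_j=1$ on $X$ and $s_j=-1$ on $Y$. The *charge* of a region is the sum of the signs of its points. We parametrize projections as $x+ty$ and set
$$D_t(v)=\sum_{x_j+ty_j<v}s_j,\qquad H_t(v)=\sum_js_j\log|v-x_j-ty_j|,\qquad u(t)=\int|D_t|.$$

The function $D_t$ is integer-valued and bounded by $n$. It is a signed sum of indicators of intervals, and integrating these gives $H_t=\mathcal HD_t$. Therefore
$$|\{D_t\ne0\}|\le u(t),\qquad|\{|H_t|>a\}|\le\frac{Cu(t)}a,\qquad\int H_t^2\le\pi^2n\,u(t).\tag{3}$$

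**Change of coordinates.** Given an arc $\Theta$ and $T\ge1$, rotate the plane so that $\Theta$ is centered at $0$. Then apply $(x,y)\mapsto(x,\lambda y)$ with $\lambda=|\Theta|/4T$. Call the resulting sets $X',Y'$, and their function $u'$. For $|t|\le T$, the angle $\theta=\arctan(\lambda t)$ lies in $\Theta$, and
$$u'(t)=\frac{w_\theta(X,Y)}{\cos\theta}\le\sqrt2\,w_\theta(X,Y),\qquad\frac{d\theta}{dt}\ge\frac\lambda2,\qquad B(X',Y')\ge\lambda B(X,Y).\tag{4}$$

**Probes.** A *probe* is a point $z=(x,y)$ whose ordinate differs from every $y_j$. It has the same projection as the $j$th point at the parameter $t_j=(x_j-x)/(y-y_j)$. Define
$$h_z(t)=H_t(x+ty),\qquad k_z(t)=\sum_{t_j<t}s_j,$$
and, for $\zeta$ in the upper half-plane,
$$G_z(\zeta)=\frac{\mathrm i}\pi\sum_js_j\big(\log|y-y_j|+\operatorname{Log}(\zeta-t_j)\big).$$
We have $x+ty-x_j-ty_j=(y-y_j)(t-t_j)$ and $\sum_js_j=0$. Hence $|\operatorname{Re}G_z|\le n$, and on the real line, away from the $t_j$,
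$$G_z=k_z+\frac{\mathrm i}\pi h_z.\tag{5}$$

We measure how far $k_z$ is from a constant by its *defect*
$$\operatorname{def}(z)=\min_{m\in\mathbb Z}|\{t\in[-1,1]:k_z(t)\ne m\}|.$$

**Lemma 3.2.** *Let $\kappa=1/2000$. Suppose that for every $y\notin\{y_j\}$ and every interval $I$ of length one,*
$$\int_I\Big(\operatorname{def}(x,y)+|\{t\in[-1,1]:D_t(x+ty)\ne0\}|\Big)\,dx\le\kappa.\tag{6}$$
*Then $B(X,Y)\le9$.*

*Proof.* For a probe $z=(x,y)$, let $L_z(t)$ be the charge of the region $\{(x',y'):y'<y,\ x'+ty'<x+ty\}$. For $t\notin\{t_j\}$,
$$k_z(t)=L_z(t)+\sum_{y_j>y,\ t_j<t}s_j,\qquad D_t(x+ty)=L_z(t)+\sum_{y_j>y,\ t_j>t}s_j.$$
Thus $k_z(t)+D_t(x+ty)-2L_z(t)$ does not depend on $t$.

Call $t\in[-1,1]$ *good for $z$* if $t\notin\{t_j\}$, if $D_t(x+ty)=0$, and if $k_z(t)$ is the smallest integer attaining the minimum in $\operatorname{def}(z)$. Then $L_z$ takes a single value $m_z$ on the good parameters. The other parameters in $[-1,1]$ have measure equal to the integrand of (6).

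Choose $y_0$ so that $y_0+4\mathbb Z$ avoids all the $y_j$. For integers $a,b$ with $a+b$ even, let
$$z_{a,b}=(2a+U_{a,b},\ y_0+4b),$$
where the $U_{a,b}$ are independent and uniform on $[0,1]$. Join $z_{a,b}$ to $z_{a,b+2}$ and to $z_{a\pm1,b+1}$. The first edges form polygonal lines in the disjoint strips $2a\le x\le2a+1$, and the others zigzag between consecutive lines. We obtain a triangulation of the plane by triangles of diameter less than $9$. Each triangle shares a vertex with twelve others.

Every edge lies on a line $x+ty=\text{const}$ with $|t|\le3/4$. Conditionally on either endpoint, this parameter is uniform on an interval of length at least $1/8$. By (6), it fails to be good for that endpoint with probability at most $8\kappa$.

Call a triangle *bad* if such a failure occurs for one of its six pairs of an edge and an endpoint. This has probability at most $48\kappa$, and $13e\cdot48\kappa<1$. Only finitely many triangles can contain a point of $X\cup Y$. By the local lemma, there is an outcome in which none of these is bad. In particular, no point lies on an edge.

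Consider an edge of one of these triangles, with parameter $t$, lower endpoint $z$ and upper endpoint $z'$. The points to its left, at heights between those of $z$ and $z'$, have charge $L_{z'}(t)-L_z(t)=m_{z'}-m_z$. If the vertices are $z_1,z_2,z_3$ from bottom to top, the charge of the triangle is therefore
$$\pm\big[(m_{z_2}-m_{z_1})+(m_{z_3}-m_{z_2})-(m_{z_3}-m_{z_1})\big]=0.$$
So each triangle contains as many points of $X$ as of $Y$, and we match them inside it. ∎

### 3.3 Discriminativity

By (3) and (5), small slices make $G_z$ close to an integer for most probes. We must show that this integer does not depend on the direction.

#### 3.3.1 A fixed fraction of the directions

**Lemma 3.3.** *For every $A\ge1$ there are $\varepsilon_A,C_A>0$ with the following property. Let $0<\varepsilon\le\varepsilon_A$, and let $F$ be holomorphic near the closed unit disc, with $|F'|\le\varepsilon^{-A}$ on the disc. Set*
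$$E=\{\xi\in\mathbb T:\operatorname{dist}(F(\xi),\mathbb Z)>\varepsilon\}.$$
*Then there is an integer $m$ such that $|F-m|\le\varepsilon$ on $\mathbb T$ outside a set of measure at most $C_A|E|$.*

*Proof.* We choose $\tau\in(0,1/2)$ small in terms of $A$, and then $\varepsilon_A$ small in terms of $\tau$. With the notation of the maximal inequality, let $E_0=E$ and $E_{l+1}=(E_l^*)^*$. Let $\rho_l=\frac12\varepsilon^{A-l/2}$. For $\xi\notin E$, let $m(\xi)$ be the integer nearest to $F(\xi)$. We prove by induction that
$$m(\xi)=m(\xi')\quad\text{whenever }\xi,\xi'\notin E_l\text{ and }|\xi-\xi'|\le\rho_l.\tag{7}$$
For $l=0$, this follows from the bound on $F'$.

Assume (7) for some $l$ with $\rho_l<2$. Put $s=\tau\rho_l$ and $r=1-s$. Fix $\xi\notin E_l^*$, and let
$$S=E_l\cup\{\xi'\in\mathbb T:|\xi'-\xi|>\rho_l\}.$$
Then $|F-m(\xi)|$ is at most $\varepsilon$ on $\mathbb T\setminus S$, and at most $3\varepsilon^{-A}\le\varepsilon\cdot\varepsilon^{-A-2}$ on $\mathbb T$. The decay of the Poisson kernel gives $P_S(r\xi)\le\tau+Cs/\rho_l\le C\tau$.

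By Harnack's inequality and the two-constants theorem, $|F-m(\xi)|\le\varepsilon^{0.9}$ on the disc of center $r\xi$ and radius $s/2$, provided $\tau$ is small enough. Cauchy's estimate then gives
$$|F(r\xi)-m(\xi)|\le\varepsilon^{0.9},\qquad|F'(r\xi)|\le2\varepsilon^{0.9}/s\qquad(\xi\notin E_l^*).\tag{8}$$

Now apply the two-constants theorem to $\zeta\mapsto F'(r\zeta)$, with $a=2\varepsilon^{0.9}/s$ and $K=\varepsilon^{-A-1}$. For small $\tau$ we obtain
$$|F'(r\zeta)|\le2\varepsilon^{0.8}/s\quad\text{wherever }P_{E_l^*}(\zeta)\le3\tau.\tag{9}$$

Let $\xi,\xi'\notin E_{l+1}$ be at distance $d\le\rho_{l+1}$, and put $q=\max(0,1-2d)$. The polygonal path through $\xi,q\xi,q\xi',\xi'$ has length at most $5d$. On its radial parts, $P_{E_l^*}\le\tau$ by the definition of $E_{l+1}$. On its middle part, $P_{E_l^*}\le3\tau$ by Harnack's inequality. Integrating (9) along the path gives
$$|F(r\xi)-F(r\xi')|\le10d\,\varepsilon^{0.8}/s\le10\,\varepsilon^{0.3}/\tau.$$
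Together with (8), this yields $|m(\xi)-m(\xi')|<1$, which is (7) for $l+1$.

After $l\le2A+2$ steps we reach $\rho_l\ge2$. Then $m(\cdot)$ is constant outside $E_l$, and $|E_l|\le(C/\tau)^{2l}|E|$. ∎

**Theorem 3.4.** *For every $\gamma>0$ there is $c_\gamma>0$ such that, for all $N$, all $\mathrm{Dg}_1,\mathrm{Dg}_2\in\mathcal D_N$ and every arc $\Theta$, the inequality*
$$w_\theta(\mathrm{Dg}_1,\mathrm{Dg}_2)\ \ge\ c_\gamma\,|\Theta|\,N^{-\gamma}\,d_\infty(\mathrm{Dg}_1,\mathrm{Dg}_2)$$
*holds on a subset of $\Theta$ of measure at least $c_\gamma|\Theta|$.*

*Proof.* We may assume $\gamma\le1$. We work in the setting of Section 3.2, with $n$ larger than a constant $n_\gamma$. Put $\varepsilon=n^{-\gamma/2}$ and $d\nu=dt/(\pi(1+t^2))$.

The map $t\mapsto(t-\mathrm i)/(t+\mathrm i)$ sends the upper half-plane to the disc and $\nu$ to the uniform measure on $\mathbb T$. Since $\sum_js_j=0$, it transforms $G_z$ into
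$$\widetilde G(\zeta)=\text{const}+\frac{\mathrm i}\pi\sum_js_j\operatorname{Log}(1-\zeta/\xi_j),$$
where $\xi_j\in\mathbb T$ is the image of $t_j$. In particular, $|\widetilde G'(\zeta)|\le n/\min_j|\zeta-\xi_j|$.

Let $F(\zeta)=\widetilde G((1-n^{-5})\zeta)$, so that $|F'|\le n^6=\varepsilon^{-12/\gamma}$. At points of $\mathbb T$ at distance at least $n^{-2}$ from every $\xi_j$, we have $|F-\widetilde G|\le2n^{-2}$. The remaining points have measure at most $C/n$. Outside this set, (5) shows that $|F-k_z|\le\varepsilon$ wherever $|h_z|\le\varepsilon$. Since $dt\le2\pi\,d\nu$ on $[-1,1]$, Lemma 3.3 gives
$$\operatorname{def}(z)\le C_\gamma\big(\nu\{|h_z|>\varepsilon\}+1/n\big).\tag{10}$$

Suppose that $\nu\{u>\varepsilon^2\}\le\eta$. For each $t$ with $u(t)\le\varepsilon^2$, (3) gives
$$|\{x:|H_t(x+ty)|>\varepsilon\}|\le C\varepsilon,\qquad|\{x:D_t(x+ty)\ne0\}|\le\varepsilon^2.$$
By (10) and Fubini's theorem, the left side of (6) is at most $C_\gamma(\eta+\varepsilon)$. Fix $\eta=\eta_\gamma$ and $n_\gamma$ so that this is at most $\kappa$. Lemma 3.2 then gives $B(X,Y)\le9$.

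Both $u$ and $B$ scale linearly under dilations. Dilating so that $B(X,Y)=10$, we conclude that whenever $B(X,Y)>0$,
$$\nu\big\{t:u(t)>n^{-\gamma}B(X,Y)/10\big\}>\eta.\tag{11}$$

Finally, choose $T\ge1$ with $\nu\{|t|>T\}\le\eta/2$. Apply (11) to the sets $X',Y'$ of (4), with $n=\max(2N,n_\gamma)$. The parameters in $[-T,T]$ that it provides have Lebesgue measure at least $\eta$. The corresponding directions lie in $\Theta$ and have measure at least $\lambda\eta/2$. They satisfy $w_\theta\ge\lambda n^{-\gamma}B(X,Y)/(10\sqrt2)$. Since $\lambda=|\Theta|/4T$, the result follows from (2). ∎

**Corollary 3.5.** *If $\omega$ is not singular with respect to Lebesgue measure, then for every $\gamma>0$ we have $\mathrm{SW}_\omega\ge c_{\omega,\gamma}N^{-\gamma}d_\infty$ on $\mathcal D_N$.*

*Proof.* There are $a>0$ and a set $S$ of positive measure on which $\omega$ dominates $a\,d\theta$. By Lebesgue's density theorem, some arc satisfies $|\Theta\setminus S|\le c_\gamma|\Theta|/2$. For any pair of diagrams, the directions of Theorem 3.4 in this arc have $\omega$-measure at least $ac_\gamma|\Theta|/2$. ∎

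#### 3.3.2 An arc of directions

When the slices are small on average over a whole arc, we can continue $G_z$ across it, after a small correction. The loss then becomes logarithmic.

**Lemma 3.6.** *For $n\ge2$, every probe satisfies $\operatorname{def}(z)\le C\log n\int_{-2}^2|h_z|$.*

*Proof.* We drop the index $z$ and put $\delta=\int_{-2}^2|h|$. Since the defect is at most $2$, we may assume $\delta\le c/\log n$ for a small constant $c$. Let
$$\Phi=G-R,\qquad R(\zeta)=\frac1{\pi^2}\int_{-2}^2\frac{h(s)}{s-\zeta}\,ds.$$
The imaginary part of $\Phi$ is the Poisson integral of $\pi^{-1}h\,\mathbf 1_{\mathbb R\setminus[-2,2]}$. By reflection, $\Phi$ extends holomorphically to $|\zeta|<2$ and is real on $(-2,2)$.

Almost everywhere on that interval, $k-\Phi=-\pi^{-2}\mathcal H(h\mathbf 1_{[-2,2]})$. Hence the set
$$Z=\{t\in(-2,2):|k(t)-\Phi(t)|>1/4\}$$
has measure at most $C\delta$.

The area integral of $|R|$ over $|\zeta|<2$ is at most $C\delta$, and $|\operatorname{Re}G|\le n$. So $\operatorname{Re}\Phi$ has $L^1$ norm at most $Cn$ on this disc. Since $\Phi(0)$ is real, interior estimates for harmonic functions give $|\Phi|\le Cn$ on $|\zeta|\le3/2$.

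Choose $t_0\in[-1,1]\setminus Z$ and let $\Psi=\Phi-k(t_0)$. Choose $\ell=C\log n\ge4$ so that $|\Psi|\le\frac12e^{\ell/16}$ on $|\zeta|\le3/2$. Set
$$\phi(t)=\max(|t|-1,0)^2,\qquad\mu=\max_{-3/2\le t\le3/2}|\Psi(t)|e^{-\ell\phi(t)}.$$
If $\mu<3/4$, then $|k-k(t_0)|<1$ on $[-1,1]\setminus Z$. The defect is then at most $|Z|\le C\delta$, and we are done.

Suppose instead that $\mu\ge3/4$. The maximum is then attained at some $t_1$ with $|t_1|\le5/4$. Fix a real $t$ with $|t|\le5/4$. On the half-disc $a^2+b^2\le1/16$, $b\ge0$, consider the harmonic function
$$q(a,b)=\phi(t)+\phi'(t)a+3(a^2-b^2)+\tfrac32b.$$
On the diameter, $q\ge\phi(t+a)$. On the semicircle, $q\ge1/16$, because $|\phi'(t)a|\le1/8$ and $a^2-b^2\ge1/16-b/2$. The maximum principle gives
$$|\Psi(t+a+\mathrm ib)|\le\mu e^{\ell q(a,b)}.$$
By symmetry, $|\Psi|\le\mu e^{\ell\phi(t)+3}$ on the disc of center $t$ and radius $1/\ell$. Therefore
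$$|\Psi'(t)|\le e^3\ell\,\mu\,e^{\ell\phi(t)}.$$

Put $V=|\Psi(t_1)|\ge3/4$. Between $t_0$ and $t_1$ we have $\phi\le\phi(t_1)$, and so $|\Psi'|\le e^3\ell V$. On this interval, $|\Psi|$ takes every value in $[1/4,V]$. Those values at distance more than $1/4$ from $\mathbb Z$ have measure at least $2V/5$, and they can be taken only on $Z$. Thus $|Z|\ge2/(5e^3\ell)$. For small $c$, this contradicts $|Z|\le C\delta$. ∎

**Theorem 3.7.** *For every arc $\Theta$ and all $\mathrm{Dg}_1,\mathrm{Dg}_2\in\mathcal D_N$,*
$$\mathrm{SW}_\Theta(\mathrm{Dg}_1,\mathrm{Dg}_2)\ \ge\ \frac{c\,|\Theta|}{\log^2N}\,d_\infty(\mathrm{Dg}_1,\mathrm{Dg}_2).$$

*Proof.* Let $I$ have length one. We integrate the distribution function of $|H_t|$ on $I$, using the trivial bound below level $1/n$, the second estimate in (3) between $1/n$ and $n$, and the third above $n$. This gives
$$\int_I|H_t(x+ty)|\,dx\le\frac1n+Cu(t)\log n.$$
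By Lemma 3.6 and the first estimate in (3), the left side of (6) is at most
$$\frac{C\log n}n+C\log^2n\int_{-2}^2u.$$
For $n$ larger than an absolute constant $n_0$, the first term is at most $\kappa/2$. Lemma 3.2 and a dilation then give
$$B(X,Y)\le C\log^2n\int_{-2}^2u.$$

Apply this to the sets of (4), with $T=2$ and $n=\max(2N,n_0)$. We get
$$\lambda B(X,Y)\le C\lambda^{-1}\log^2N\int_\Theta w_\theta\,d\theta,\qquad\lambda=|\Theta|/8,$$
and (2) concludes the proof. ∎

### 3.4 Computation

Draw $M$ independent uniform directions, and let $\mathrm{SW}_M$ be the average of the corresponding slices. As in [3], it defines a kernel and is computed by sorting, in time $O(MN\log N)$ per pair.

**Corollary 3.8.** *Let $\gamma>0$ and $0<\delta<1$, and consider a data set of $S\ge2$ diagrams in $\mathcal D_N$. If $M\ge C_\gamma\log(S/\delta)$, then with probability at least $1-\delta$, all pairs in the data set satisfy*
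$$c_\gamma N^{-\gamma}d_\infty\le\mathrm{SW}_M\le2\sqrt2\,d_1.$$

*Proof.* Apply Theorem 3.4 to the whole circle. For a given pair, each direction satisfies its inequality with probability at least $c_\gamma$. By Chernoff's bound, at least $c_\gamma M/2$ directions do so, except with probability $e^{-c_\gamma M/8}$. Take a union bound over the pairs and adjust the constants. ∎

The number of directions does not depend on $N$. This fails for the fixed equispaced directions of Algorithm 1 in [3]. Take $M$ divisible by $4$, and a regular $2M$-gon above $\Delta$ with vertices at angles $(j+\frac12)\pi/M$. Its two classes of alternate vertices are exchanged by the reflection in each axis of angle $l\pi/M$. These angles include the direction of $\Delta$, so the two classes are distinct diagrams whose $M$ sampled slices all vanish. The same example shows that Corollary 3.5 needs a hypothesis on $\omega$.

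## 4 Metric Distortion

We now show that the other diagram distances cannot be seen from a part of the directions. For these distances, the crude inequality (1) gives the correct exponent.

**Theorem 4.1.** *For every open arc $J$ and every $N\ge2$, there are $\mathrm{Dg}_1,\mathrm{Dg}_2\in\mathcal D_N$ such that*
$$d_p\ge\frac{N^{1/p}}{2\sqrt2}\quad\text{for all }1\le p\le\infty,\qquad w_\theta\le\frac{C\log^2N}{|J|}\quad\text{for all }\theta\notin J.$$

*Proof.* Replacing $J$ by a subarc of half its length, we may assume that it does not contain the direction $\pi/4$ of $\Delta$. Use rotated coordinates in which $J$ is centered at $\pi/2$. A direction outside $J$ then has $t=\tan\theta$ with $|t|\le T:=2/|J|$, and $w_\theta(X,Y)\le u(t)$.

Choose $m$ with $2^{m-1}\le N<2^m$. Let $f$ be the uniform density on $[0,2T]$, and let $Q$ be the distribution function of the convolution power $f^{*m}$. For $0\le l\le m$, put $n_l=\binom ml$ points on the line $y=l$, at the abscissas $Q^{-1}(r/n_l)\in[0,2Tm]$ for $1\le r\le n_l$. Let $X$ consist of the even rows and $Y$ of the odd rows. Each has $2^{m-1}$ points.

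The counting function of row $l$ differs from $n_lQ$ by at most one, and agrees with it outside $[0,2Tm]$. Writing $\nabla g(v)=g(v)-g(v-t)$, we obtain
$$\|D_t-\nabla^mQ\|_1\le2Tm(m+1).$$
Moreover,
$$\nabla^mQ=(\nabla\mathbf 1_{[0,\infty)})*f*(\nabla f)^{*(m-1)}.$$
Since $\|\nabla f\|_1\le|t|/T\le1$, this has $L^1$ norm at most $T$. Hence $w_\theta(X,Y)\le CT\log^2N$ outside $J$.

Return to the original coordinates. Translate both sets until they lie above $\Delta$, at $\ell^\infty$ distance at least one from it, and take them as $\mathrm{Dg}_1$ and $\mathrm{Dg}_2$. Their projections onto $\Delta$ add at most
$$w_\theta(\pi_\Delta X,\pi_\Delta Y)=|\cos(\theta-\pi/4)|\,w_{\pi/4}(X,Y)$$
to each slice. This obeys the same bound, because $\pi/4\notin J$.

Finally, distinct rows are at Euclidean distance at least one. So each of the $2^{m-1}>N/2$ points of $\mathrm{Dg}_1$ costs at least $1/\sqrt2$ in any partial matching. ∎

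Let $\Lambda_p(\omega,N)$ be the least constant such that $d_p\le\Lambda_p(\omega,N)\,\mathrm{SW}_\omega$ on $\mathcal D_N$.

**Corollary 4.2.** *Let $1\le p\le\infty$. If $\omega$ is not singular and vanishes on some open arc, then*
$$\Lambda_p(\omega,N)=N^{1/p+o(1)}.$$
*If $\omega$ is uniform on an arc $\Theta$ with $|\Theta|<\pi$, then*
$$c_\Theta\,\frac{N^{1/p}}{\log^2N}\ \le\ \Lambda_p(\omega,N)\ \le\ C_\Theta\,N^{1/p}\log^2N.$$

*Proof.* The upper bounds follow from (1), Corollary 3.5 and Theorem 3.7. The lower bounds follow from Theorem 4.1. ∎

Theorem 4.1 also limits random sampling. A fixed arc of length $\pi/(100M)$ is missed by $M$ uniform directions with probability at least $0.99$. On that event, the pair built for this arc satisfies
$$\mathrm{SW}_M\le CM\,N^{-1/p}\log^2N\;d_p.$$
Thus Corollary 3.8 fails for $d_p$ whenever $p<\infty$ and $\gamma<1/p$.

## 5 Conclusion

An arc of directions, a set of positive measure, or a random sample whose size does not depend on $N$ each control the bottleneck distance between persistence diagrams up to an arbitrarily small power of $N$. For every other diagram distance, omitting an arc costs the full factor $N^{1/p}$, up to lower-order terms.

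Our constant $c_\gamma$ decays very fast as $\gamma\to0$, so Corollary 3.8 is an asymptotic guarantee and does not certify any particular small number of directions. We do not know whether the fraction of directions in Theorem 3.4 can be taken close to one, nor whether the factor $\log^2N$ in Theorem 3.7 can be removed.

## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*, Chapter 5. Wiley.

[2] G. Carlier, A. Figalli, Q. Mérigot and Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.

[3] M. Carrière, M. Cuturi and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. arXiv:1706.03358.

[4] M. E. Davison. The ill-conditioned nature of the limited angle tomography problem. *SIAM J. Appl. Math.* 43, 1983.

[5] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

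[6] J. B. Garnett. *Bounded Analytic Functions*, Chapters I and III. Academic Press, 1981.

[7] D. Loiseaux, L. Scoccola, M. Carrière, M. B. Botnan and S. Oudot. Stable vectorization of multiparameter persistent homology using signed barcodes as measures. arXiv:2306.03801.

[8] J. Matoušek, A. Přívětivý and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22, 2008.

[9] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

[10] A. Rényi. On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* 3, 1952.

[11] J. Uribe Castañeda and M. Petrache. Projected and reflected Sliced Wasserstein kernels for persistence diagrams. arXiv:2611.06619.

[12] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

[13] Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.
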